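\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{A Short Proof of the Capacity Theorem for a Linear
Deterministic Diamond Network with a Common Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the binary linear deterministic diamond
network in which a disturbing node reaches both relays with the same
gain. Tabatabaei Yazdi and Aref found its linear capacity by treating
six ranges of the gains separately. We write their result as one
formula and prove it with one counting argument and one coding scheme.
Both follow from a short description of what the relays observe, and
only elementary linear algebra is used. The same count shows that
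nonlinear block codes do no better when the disturbing signals are
independent and uniform.
\end{abstract}

\section{Introduction}

Deterministic models of relay networks, which go back to Aref
\cite{aref}, often admit exact capacity formulas where noisy models do
not. In the linear model of Avestimehr, Diggavi and Tse
\cite{adt1,adt2}, a link shifts a binary vector and a receiver adds the
vectors that reach it. For a single source without disturbance, the
capacity of such a network is the smallest rank of a cut.

Mohajer, Diggavi, Fragouli and Tse \cite{mdft} studied two competing
sessions in this model. They introduced interference neutralization, in
which two copies of an unwanted signal cancel at a receiver. Tabatabaei
Yazdi and Aref \cite{ta} considered a diamond network whose two relays
hear a disturbing node with equal gains, and determined the best rate of
a linear scheme. Their proof has six cases. Four of them use block
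decompositions of the transfer matrices, a rank inequality, and a pair
of relay matrices designed for the case. We know of no other proof of
their result. More recently, Guo, Draper and Yu \cite{gdy} used the
cancellation of a common noise in a Gaussian diamond channel, where the
relays have separate digital links to the destination.

Here we prove the whole result of \cite{ta} by a shorter route. We name
the relays so that $A$ has the stronger link \emph{to the destination},
and we regard the disturbed bits received by $A$ as a new variable $z$.
Then $A$ observes exactly $z$ and the first $a$ source bits, and the two
relays together observe exactly $z$ and the first $b$ source bits, for
explicit numbers $a\le b$. For the upper bound we set $z=0$ and count
outputs. For the scheme we write each source bit as the sum of a term
known to $A$ and a term known to the other relay, and let the channel do
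the addition. Neither step has cases.

The capacity values are due to \cite{ta}. So is the observation that, for
unequal source gains, adding the two relay signals removes the
disturbance and leaves an invertible triangular system; this is an
instance of the neutralization of \cite{mdft}. Our count is an elementary
form of the usual cut-set argument. What we add is the description of the
relay observations in Lemma~\ref{lem:view}, and the derivation of both
bounds from it.

Section II gives the model and the rate of a fixed pair of relay
matrices. Section III proves the capacity formula and recovers the six
cases of \cite{ta}.

\section{Problem Setting}

We recall the channel model of \cite{adt1} and then the network of
\cite{ta}, keeping the notation of the latter.

\subsection{Deterministic model}

Every link has a nonnegative integer gain, and $q$ is the largest gain.
Node $i$ sends a column vector $x_i\in\mathbb{F}_2^q$ and receives
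$y_i\in\mathbb{F}_2^q$. Let $Q$ be the shift
\[
Q(v_1,\dots,v_q)=(0,v_1,\dots,v_{q-1}).
\]
A link of gain $n$ turns $v$ into
$Q^{q-n}v=(0,\dots,0,v_1,\dots,v_n)$, and each node receives the sum of
the outputs of its incoming links. The possible outputs of such a link
form the space
\[
V_n=\range(Q^{q-n})
\]
of the $2^n$ vectors that vanish outside their last $n$ coordinates. We
write $t^+=\max(t,0)$.

\subsection{Diamond network with a disturbing node}

The source $S$ reaches the relays $A$ and $B$ with gains $n_1$ and
$n_2$. The relays reach the destination $D$ with gains $n_3$ and $n_4$,
respectively. The disturbing node $M$ reaches each relay with gain $m$.
Thus
\begin{align}
y_A&=Q^{q-n_1}x_S+Q^{q-m}x_M,\label{eq:A}\\
y_B&=Q^{q-n_2}x_S+Q^{q-m}x_M,\label{eq:B}\\
y_D&=Q^{q-n_3}x_A+Q^{q-n_4}x_B.\label{eq:D}
\end{align}
In a linear scheme the relays send $x_A=G_Ay_A$ and $x_B=G_By_B$, where
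$G_A$ and $G_B$ are binary $q\times q$ matrices. Substitution gives
$y_D=G_Sx_S+G_Mx_M$, which defines the matrices $G_S$ and $G_M$.

The codewords form a subspace $\mathcal{X}\subseteq\mathbb{F}_2^q$. We
call $\mathcal{X}$ \emph{decodable} if two different codewords never
produce the same $y_D$, whichever disturbing signal accompanies each of
them. The rate $R(G_A,G_B)$ is the largest dimension of a decodable
subspace, and the linear capacity is
\[
C=\max_{G_A,G_B}R(G_A,G_B).
\]

The analysis in \cite{ta} starts from the following formula. We will not
need it, but we include a proof for completeness.

\begin{thm}[\cite{ta}]\label{thm:rate}
For all $G_A$ and $G_B$, the rate $R(G_A,G_B)$ equals
\[
\rank(G_S)-\dim\bigl(\range(G_S)\cap\range(G_M)\bigr).
\]
\end{thm}

\begin{proof}
Let $\pi$ be the quotient map from $\mathbb{F}_2^q$ to
$\mathbb{F}_2^q/\range(G_M)$. The outputs that $x_S$ can produce form
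the coset $\pi G_Sx_S$. So $\mathcal{X}$ is decodable exactly when
$\pi G_S$ is injective on it, and the rate is $\rank(\pi G_S)$. Now
apply rank--nullity to the restriction of $\pi$ to $\range(G_S)$.
\end{proof}

\section{Capacity of the Network}

Exchanging the names of the relays exchanges $(n_1,n_3)$ with
$(n_2,n_4)$, so there is no loss in assuming $n_3\ge n_4$. Put
\[
a=(n_1-m)^+,\qquad
b=\begin{cases}
\max(n_1,n_2)&\text{if }n_1\ne n_2,\\
a&\text{if }n_1=n_2.
\end{cases}
\]
Note that $a\le b$.

\begin{thm}\label{thm:cap}
For all nonnegative integer gains with $n_3\ge n_4$, the network
\eqref{eq:A}--\eqref{eq:D} has linear capacity
\begin{equation}\label{eq:cap}
C=\min(b,\;n_3,\;a+n_4).
\end{equation}
\end{thm}

The proof rests on one lemma. Write $x_S=(s_1,\dots,s_q)$, and let
$z\in\mathbb{F}_2^m$ consist of the last $m$ coordinates of $y_A$. For
two linear functions $u$ and $v$ of $(x_S,x_M)$, write $u\equiv v$ if
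each is obtained from the other by a fixed linear map.

\begin{lem}\label{lem:view}
We have
\[
y_A\equiv(s_1,\dots,s_a,z),\qquad
(y_A,y_B)\equiv(s_1,\dots,s_b,z).
\]
\end{lem}

\begin{proof}
The disturbance affects only the last $m$ coordinates in \eqref{eq:A}.
Hence $y_A=(0,\dots,0,s_1,\dots,s_a,z)$, which is the first claim. If
$n_1=n_2$, then $y_B=y_A$ and $b=a$, so the second claim follows.
Otherwise $d=|n_1-n_2|$ is positive, and adding \eqref{eq:A} and
\eqref{eq:B} gives
\[
y_A+y_B=(I+Q^d)\,Q^{q-b}x_S.
\]
The matrix $I+Q^d$ is unit lower triangular, hence invertible. So
$y_A+y_B\equiv(s_1,\dots,s_b)$. By the first claim and $a\le b$,
\[
(y_A,y_B)\equiv(y_A,\,y_A+y_B)\equiv(s_1,\dots,s_b,z).\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:cap}. Let $r$ be the right side of
\eqref{eq:cap}.

\subsubsection{Upper bound}
Fix the relay matrices and a decodable $\mathcal{X}$. For each codeword,
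choose $x_M$ so that $z=0$. This is possible because $Q^{q-m}x_M$ ranges
over all of $V_m$. By decodability, the $|\mathcal{X}|$ resulting
outputs $y_D$ are distinct. We count them in three ways.
\begin{itemize}
\item The output is determined by $(y_A,y_B)$, which takes at most $2^b$
values by Lemma~\ref{lem:view}.
\item The output lies in $V_{n_3}+V_{n_4}=V_{n_3}$, which has $2^{n_3}$
elements.
\item The output is determined by $y_A$, which takes at most $2^a$ values
by Lemma~\ref{lem:view}, together with $Q^{q-n_4}x_B$, which takes at
most $2^{n_4}$ values.
\end{itemize}
Therefore $|\mathcal{X}|\le2^r$, and $C\le r$.

\subsubsection{Coding scheme}
Since $r\le b$, Lemma~\ref{lem:view} gives linear forms $f_i$ and $g_i$
such that, for all $x_S$ and $x_M$,
\[
s_i=f_i(y_A)+g_i(y_B),\qquad 1\le i\le r,
\]
with $g_i=0$ whenever $i\le a$. Consider the vectors of length $q$
\begin{align*}
u_A&=(0,\dots,0,f_1(y_A),\dots,f_r(y_A)),\\
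u_B&=(0,\dots,0,g_1(y_B),\dots,g_r(y_B)).
\end{align*}
We have $u_A\in V_{n_3}$ because $r\le n_3$. Only the last $(r-a)^+$
coordinates of $u_B$ can be nonzero, so $u_B\in V_{n_4}$ because
$r\le a+n_4$. Let $A$ send the last $n_3$ coordinates of $u_A$ followed
by zeros, and let $B$ send the last $n_4$ coordinates of $u_B$ followed
by zeros. These relay maps are linear, and the two links deliver $u_A$
and $u_B$. Hence
\[
y_D=u_A+u_B=(0,\dots,0,s_1,\dots,s_r)
\]
for every $x_M$. The subspace defined by $s_i=0$ for $i>r$ is thus
decodable and has dimension $r$. So $C\ge r$, and
Theorem~\ref{thm:cap} is proved.\hfill$\square$

\begin{rem}
The result of \cite{ta} is stated for $n_1\ge n_2$, in the following six
cases.
\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{cll}
\hline
 & Range & $C$\\
\hline
1 & $n_1>n_2$, $n_3\ge n_4$, $m\le n_1$ & $\min(n_1,n_3,n_1-m+n_4)$\\
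2 & $n_1>n_2$, $n_3\ge n_4$, $m\ge n_1$ & $\min(n_1,n_4)$\\
3 & $n_1>n_2$, $n_4\ge n_3$, $m\le n_2$ & $\min(n_1,n_4,n_2-m+n_3)$\\
4 & $n_1>n_2$, $n_4\ge n_3$, $m>n_2$ & $\min(n_1,n_3)$\\
5 & $n_1=n_2$, $m\ge n_1$ & $0$\\
6 & $n_1=n_2$, $m<n_1$ & $\min(n_1-m,\max(n_3,n_4))$\\
\hline
\end{tabular}
\end{center}
Rows 1 and 2 are \eqref{eq:cap} with $b=n_1$. In \cite{ta}, the value in
row 1 is written in the equivalent form
$\min(n_1-m+\min(m,n_4),\,n_3)$. Rows 3 and 4 are \eqref{eq:cap} with the
relays exchanged, namely $\min(n_1,n_4,(n_2-m)^++n_3)$. Rows 5 and 6 are
\eqref{eq:cap} with $b=a$, after exchanging the relays if $n_4>n_3$.
\end{rem}

\begin{rem}
The upper bound does not use the linearity of the scheme, and it extends
to block codes. Suppose that $M$ sends independent uniform vectors,
independently of the message. Take a code of length $T$ with $N$
equiprobable messages and arbitrary encoding, relaying and decoding
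functions. For each message, the sequence of the $T$ vectors $z$ is
uniform, so this sequence is independent of the message. Once it is
fixed, Lemma~\ref{lem:view} shows that the block received by $D$ is a
function of the message. The three counts above, applied to blocks, show
that this function takes at most $2^{Tr}$ values. Thus decoding succeeds
with probability at most $2^{Tr}/N$. It follows that \eqref{eq:cap} is
also the Shannon capacity under this disturbance.
\end{rem}

\begin{rem}
For $m=0$ we have $a=n_1$ and $b=\max(n_1,n_2)$. Then \eqref{eq:cap} is
the capacity of the undisturbed diamond network \cite{adt1}. The fourth
cut value $n_2+n_3$ does not appear because it is at least $n_3$.
\end{rem}

\begin{thebibliography}{9}

\bibitem{aref}
M.~R. Aref, ``Information flow in relay networks,'' Ph.D. dissertation,
Stanford University, 1980.

\bibitem{adt1}
A.~S. Avestimehr, S.~N. Diggavi and D.~N.~C. Tse, ``A deterministic
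approach to wireless relay networks,'' in \emph{Proc. Allerton Conf. on
Communication, Control, and Computing}, 2007, arXiv:0710.3777.

\bibitem{adt2}
A.~S. Avestimehr, S.~N. Diggavi and D.~N.~C. Tse, ``Wireless network
information flow,'' in \emph{Proc. Allerton Conf. on Communication,
Control, and Computing}, 2007, arXiv:0710.3781.

\bibitem{mdft}
S.~Mohajer, S.~N. Diggavi, C.~Fragouli and D.~N.~C. Tse, ``Transmission
techniques for relay-interference networks,'' in \emph{Proc. Allerton
Conf. on Communication, Control, and Computing}, 2008, arXiv:0812.1597.

\bibitem{ta}
S.~M.~H. Tabatabaei Yazdi and M.~R. Aref, ``The capacity of a class of
linear deterministic networks,'' arXiv:1001.2164, 2010.

\bibitem{gdy}
Y.~Guo, S.~C. Draper and W.~Yu, ``Modulo quantization coding for
primitive relay and diamond channels with correlated noises,''
arXiv:2606.22313, 2026.

\end{thebibliography}

\end{document}
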